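# Efficiency Bounds for Inference in Sparse High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-sparsified estimators of autoregressive coefficients have the least squares limiting variance when the model is very sparse. We study how far this extends for an off-diagonal coefficient of a stable Gaussian VAR(1) with identity innovation covariance, $n$ observations and polynomial dimension $p\ge n^2$. The equation of interest has at most $k$ non-zero coefficients, the other equations at most $s$, and each column at most $c$, where $s\le\min(k,c)$. Near any fixed system of dimension at most $s$, a typically larger variance bound applies once $k\gg\sqrt n/\log p$, even if all other equations are known. It is given by a Lyapunov equation from which the equation's own shock is removed. Under a non-singularity condition, a new de-sparsified estimator attains this bound, and its model-based bootstrap is consistent, when $ksc\log^2p=o(n)$. This growth condition is sharp if $s$ and $k/\sqrt n$ grow polynomially. Beyond it, there are systems at which the best variance increases by an arbitrarily large factor.

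## 1. Introduction

In an autoregression, the covariance of the regressors is a function of the coefficients. This makes inference for sparse time series models different from inference for sparse regressions. Consider observations $X_0,\dots,X_n$ from the stationary $p$-dimensional process

$$X_t=AX_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,I_p),\tag{1}$$

with law $P_A$, and let $A_{12}$ be the parameter of interest. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the largest absolute column and row sums. The $j$th row of $A$ is $A_j$, and $e_j$ is the $j$th unit vector. With $D=I-e_1e_1^\top$, put

$$\Gamma_1(A)=\sum_{j\ge0}A^j(A^j)^\top,\qquad \Gamma_2(A)=\sum_{j\ge0}A^jD(A^j)^\top .$$

Thus $\Gamma_1$ is the covariance of $X_t$, and $\Gamma_2$ is its covariance when the first shock is switched off. Three variances will appear:

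$$V_i(A)=\frac1{\inf\{h^\top\Gamma_i(A)h:\ h_2=1\}}\quad(i=1,2),\qquad V_3=1.$$

If $\Gamma_i$ is invertible, then $V_i=(\Gamma_i^{-1})_{22}$. Since $\Gamma_1\succeq\Gamma_2\succeq D$, we have $V_1\le V_2\le V_3$. In fixed dimension, $V_1$ is the variance of least squares. The value $V_3$ is its variance when a superfluous second lag is fitted, as in the lag augmentation of Toda and Yamamoto (1995).

Krampe, Kreiss and Paparoditis (2018), henceforth KKP, de-sparsify an initial estimator using the covariance implied by the fitted model. They obtain the limit $\mathcal N(0,V_1)$ and prove consistency of a model-based bootstrap, without requiring $\Gamma_1^{-1}$ to be sparse. They also cover higher orders and non-Gaussian innovations with sparse covariance. For $k$-sparse rows and columns, their growth condition reads at best $k^5\log p=o(\sqrt n)$.

How far can the limit $\mathcal N(0,V_1)$ be pushed? For i.i.d. regression, the de-sparsified lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) is efficient for $k=o(\sqrt n/\log p)$ under conditions on the precision matrix (Janková and van de Geer, 2018). Beyond this level, root-$n$ inference can fail when the design covariance is unknown (Cai and Guo, 2017). For Gaussian designs with known covariance, however, the classical variance is attainable up to nearly linear sparsity (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). For VAR models, Deshpande, Javanmard and Mehrabi (2019) reach $k=o(\sqrt n/\log p)$ using $\ell_1$-constrained de-biasing vectors. Dettaa and Wang (2024) use estimated innovations as instruments.

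We show that an autoregression behaves like neither regression case. The root-$n$ rate can survive while the optimal variance rises in steps. Let the first row of $A$ have at most $k$ non-zero entries, the other rows at most $s$, and the columns at most $c$. Take a fixed stable system $B$ of dimension at most $s$, with $\Gamma_2(B)$ invertible, and embed it among many further series. Under Assumption 1 below, the exact local minimax variance is as follows.

| Sparsity | Optimal variance |
|---|---|
| $k\ll\sqrt n/\log p$ and $ksc\ll n/\log^2p$ | $V_1(B)$ |
| $k\gg\sqrt n/\log p$ and $ksc\ll n/\log^2p$ | $V_2(B)$ |
| $k,c\gg\sqrt n/\log p$ and $ks\ll n/\log^2p$ | $V_3$ |

The lower bound $V_2$ holds even if every other equation is known. The last line shows that column sparsity, which KKP impose to control their covariance estimator, changes the information in the data. We also prove that the condition on the product $ksc$ is sharp for uniform attainment of $V_2$, including the logarithm, when $s$ and $k/\sqrt n$ grow polynomially.

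The lower bounds have a simple explanation. Many undetectably small coefficients allow a sparse VAR(1) to imitate either serially correlated errors or a second lag. Uniformly valid inference must then pay for these misspecifications, although the model is correct.

To our knowledge these bounds are new. The closest mechanism we know is that of Mikusheva and Sølvsten (2023), who show that feedback and many autocorrelated regressors bias least squares in dense regressions, and who correct this bias. Instruments that simulate a system without its own noise are classical in system identification (Söderström and Stoica, 1983). Our proofs use the second moment method of sparse detection (Ingster, Tsybakov and Verzelen, 2010). That information bounds may be unattainable goes back to Ritov and Bickel (1990).

Section 2 constructs the estimators and Section 3 gives the lower bounds. Section 4 contains two examples, one of which limits the possible improvement of KKP's exponent 5. Section 5 concludes, and Section 6 contains the proofs.

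## 2. De-Sparsified Estimators Beyond Square-Root Sparsity

### 2.1 Construction of the estimators

Let $d$ be the error of an initial estimator of the first row. De-sparsifying with an instrument $Z_t$ leaves a bias of about $d^\top\{\operatorname{Cov}(X_t,Z_t)-e_2\}$. If the instrument comes from the fitted model, the second factor contains $d$ again. This produces a term of order $\|d\|^2$, that is, $k\log p/n$.

Two changes remove this term. We build the instruments without the first shock, and we de-sparsify jointly along all impulse responses to that shock.

Let $\omega=\omega_n\to\infty$ with $\omega\le\log n$, and put

$$\tau_n=\sqrt{\log p/n},\qquad n_0=\lfloor n/\omega\rfloor,\qquad L=\lceil\omega\log n\rceil .$$

Cut the sample into three stretches separated by gaps of length $L$. Let $I_1,I_2,I_3$ be the time points in these stretches for which all lags needed below lie in the same stretch. Choose the cuts so that $|I_1|=|I_2|=n_0$ and $n_1=|I_3|\sim n$.

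*Step 1.* On $I_1$, fit each equation by least squares with at most $k$ non-zero coefficients in row 1 and at most $s$ in the other rows. Call the result $\check A$, and set $\check\varepsilon_t=X_t-\check AX_{t-1}$.

*Step 2.* Compute $\bar A=\check A+n_0^{-1}\sum_{t\in I_2}\check\varepsilon_t\check\varepsilon_{t-1}^\top$. Put $\hat A_1=\check A_1$ and, for $j\ge2$, put $\hat A_{jl}=\bar A_{jl}\mathbf 1\{|\bar A_{jl}|>\omega\tau_n\}$. Set $\hat\varepsilon_t=X_t-\hat AX_{t-1}$ and $\hat\Gamma_i=\Gamma_i(\hat A)$.

*Step 3.* Choose directions $W$ and instruments $Z_t$.

- For $i=1$, take $W=e_2$ and $Z_t=e_2^\top\hat\Gamma_1^{-1}X_t$.
- For $i=2$, let the columns of $W$, the first being $e_2$, be an orthonormal basis of $\operatorname{span}\{e_2,e_1,\hat Ae_1,\dots,\hat A^Le_1\}$. Take
$$Z_t=W^\top\hat\Gamma_2^{-1}\sum_{j=0}^L\hat A^jD\hat\varepsilon_{t-j}.$$
- For $i=3$, take $W=e_2$ and $Z_t=\check\varepsilon_{t,2}$.

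*Step 4.* Define

$$\hat A^{(i)}_{12}=\check A_{12}+e_2^\top W\Big(\sum_{t\in I_3}Z_{t-1}X_{t-1}^\top W\Big)^{-1}\sum_{t\in I_3}Z_{t-1}\check\varepsilon_{t,1},\tag{2}$$

with value zero if an ingredient is undefined.

The first estimator is a split-sample version of that of KKP. The third uses an innovation instrument, as in Dettaa and Wang (2024). The second is new.

### 2.2 Asymptotic distribution and bootstrap

**Assumption 1.**

(i) The first row of $A$ has at most $k$ non-zero entries, every other row at most $s$, and every column at most $c$, where $2\le s\le\min(k,c)$.

(ii) $\|A^j\|\le M\lambda^j$ for all $j\ge0$, with constants $M\ge1$ and $\lambda\in(0,1)$.

(iii) $p\ge n^2$ and $\log p=O(\log n)$.

The sparsity levels may depend on $n$, and $c=p$ means that columns are unrestricted. No $\ell_1$ bounds are imposed on $\Gamma_1^{-1}$ or on the powers of $A$. The condition $p\ge n^2$ provides room to hide small coefficients in the lower bounds. The restrictions on $k,s,c,p$ are in force throughout. Define

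$$\varrho_1=\frac{k(k+sc)\log^2p}{n},\qquad \varrho_2=\frac{ksc\log^2p}{n},\qquad \varrho_3=\frac{ks\log^2p}{n}.$$

**Theorem 1.** *Fix $i\in\{1,2,3\}$, suppose $\varrho_i\to0$, and choose $\omega$ so that $\omega^4\varrho_i\to0$. Then*

$$\sup_y\Big|P_A\big(\sqrt n(\hat A^{(i)}_{12}-A_{12})\le y\big)-\Phi\big(y/\sqrt{V_i(A)}\big)\Big|\to0,$$

*uniformly over all $A$ satisfying Assumption 1 and, if $i=2$, also $\Gamma_2(A)\succeq I/M$.*

Note that $h^\top\Gamma_2h\ge\|Dh\|^2+\|DA^\top h\|^2$. The extra condition therefore holds, after enlarging $M$, whenever the off-diagonal part of the first row has norm bounded away from zero.

For the bootstrap, generate a stationary series from (1) with coefficient matrix $\hat A$. Let $\hat A^{*(i)}_{12}$ be the estimator (2) computed from this series.

**Corollary 2.** *For $i=1,2$, under the conditions of Theorem 1,*

$$\sup_y\Big|P^*\big(\sqrt n(\hat A^{*(i)}_{12}-\hat A_{12})\le y\big)-P_A\big(\sqrt n(\hat A^{(i)}_{12}-A_{12})\le y\big)\Big|=o_P(1).$$

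## 3. Lower Bounds for Sparse Vector Autoregressions

### 3.1 Estimators and confidence intervals

Let $A^0=A^0_n$ satisfy Assumption 1. Let $\mathcal U_n(\eta)$ consist of the matrices satisfying Assumption 1(i) and $\|A-A^0\|\le\eta$. We always take $\eta<1$ small enough that these matrices are uniformly stable; see Lemma 8.

The *local minimax variance* $V^*(A^0)$ is the infimum of all $V$ for which there are $\eta>0$, $y>0$ and estimators $T_n$ with

$$\liminf_{n\to\infty}\ \inf_{A\in\mathcal U_n(\eta)}P_A\big(|T_n-A_{12}|\le y\sqrt{V/n}\big)\ge2\Phi(y)-1 .$$

It is the smallest variance that can be used in a normal confidence interval, at any level, with coverage holding uniformly near $A^0$.

**Theorem 3.** *Let $B$ be a fixed $q\times q$ matrix with spectral radius below one, let $2\le q\le s$, and put $A^0=\operatorname{diag}(B,0)$.*

*(a) $V^*(A^0)\ge V_1(B)$.*

*(b) If $k\log p/\sqrt n\to\infty$, then $V^*(A^0)\ge V_2(B)$. This remains true if rows $2,\dots,p$ of $A$ are revealed.*

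*(c) If $\min(k,c)\log p/\sqrt n\to\infty$, then $V^*(A^0)\ge1$.*

Part (a) is classical. The bound in (b) is strictly larger as soon as $e_2^\top\Gamma_1^{-1}B^je_1\ne0$ for some $j\ge0$. To see this, insert $h\propto\Gamma_1^{-1}e_2$ in the definition of $V_2$. In that case no estimator or bootstrap can give uniformly valid intervals of the length prescribed by the limit $\mathcal N(0,V_1)$.

**Corollary 4.** *In the setting of Theorem 3:*

*(a) $V^*(A^0)=V_1(B)$ if $\varrho_1\to0$.*

*(b) $V^*(A^0)=V_2(B)$ if $k\log p/\sqrt n\to\infty$, $\varrho_2\to0$ and $\Gamma_2(B)$ is invertible.*

*(c) $V^*(A^0)=1$ if $\min(k,c)\log p/\sqrt n\to\infty$ and $\varrho_3\to0$.*

The condition $\varrho_2\to0$ comes from multiplying two error bounds, $\tau_n\sqrt k$ for the first row and $\tau_n\sqrt{sc}$ for the rest of the matrix. The next theorem shows that this product is a barrier for every procedure.

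**Theorem 5.** *Suppose that $s\ge n^\vartheta$ and $k\ge n^{1/2+\vartheta}$ for some $\vartheta>0$, and that $\varrho_2\to\infty$. For every $\delta\in(0,1)$ there is a sequence $A^0$ satisfying Assumption 1, with $M,\lambda$ depending only on $\delta,\vartheta$, such that $A^0_{12}=0$, $\Gamma_2(A^0)\succeq I$ and*

$$V_1(A^0)=V_2(A^0)\le\delta,\qquad V^*(A^0)\ge1-\delta .$$

If also $\varrho_3\to0$, then $V^*(A^0)\le1$ by Theorem 1, so only the constant deteriorates. For instance, let $s=c=\lceil n^{0.1}\rceil$ and $k=\lceil n^\beta\rceil$ with $\beta\ge0.1$. Among $V_1,V_2,V_3$, the smallest one attainable uniformly over all the classes of Theorem 1 with $\Gamma_2\succeq I/M$ is $V_1$ for $\beta<0.5$. It is $V_2$ for $0.5<\beta<0.8$ and $V_3$ for $0.8<\beta<0.9$.

### 3.2 Testing hypotheses

The same bounds limit the power of tests, however their critical values are obtained. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

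**Corollary 6.** *Let $V$ be the lower bound in any part of Theorem 3 or in Theorem 5, under the corresponding assumptions. Suppose that tests $\chi_n$ of $A_{12}=A^0_{12}$ have asymptotic level $\alpha$ uniformly on $\mathcal U_n(\eta)$. Then, for $x>0$,*

$$\limsup_{n\to\infty}\ \inf\big\{\mathbb E_A\chi_n:\ A\in\mathcal U_n(\eta),\ A_{12}=A^0_{12}+x/\sqrt n\big\}\le\Phi\big(x/\sqrt V-z_\alpha\big).$$

## 4. Examples

**Example 1.** Let

$$B=\begin{pmatrix}0&2^{-1/2}\\1&0\end{pmatrix}.$$

Then $\Gamma_1=\operatorname{diag}(3,4)$ and $\Gamma_2=\operatorname{diag}(1,2)$. The exact optimal variances in the three cases of Corollary 4 are $1/4$, $1/2$ and $1$. Each step doubles the sample size needed for a given precision.

**Example 2.** If $k=s=c$, Theorem 1 gives the limit $\mathcal N(0,V_1)$ for the split-sample KKP estimator under $k^{3/2}\log p=o(\sqrt n)$. We show that the exponent 5 in Theorem 1 of KKP cannot be lowered below $3/2$.

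Fix $a>0$ and let $m=\lceil(a\sqrt n/\log p)^{2/3}\rceil$. Take disjoint sets $S,S'\subset\{3,\dots,p\}$ with $m$ elements each. The non-zero coefficients are

$$A_{2l}=m^{-1/2},\qquad A_{jl}=\tau_n,\qquad A_{1j}=\tau_n\qquad(l\in S,\ j\in S').$$

Rows and columns are $(m+1)$-sparse, $A^3=0$, and $A_{12}=0$. For large $n$, both $A$ and $A^2$ have spectral norm at most 2 and row and column sums at most $\sqrt m$. The off-diagonal row sums of $\Gamma_1$ are at most $m^{3/2}\tau_n+m^2\tau_n^2\to0$. Hence $\|\Gamma_1^{-1}\|_\infty\le2$ and $V_1\to1/2$.

KKP allow any initial estimator with row and column sum errors $O_P(m\tau_n)$. One admissible, deterministic choice is $A$ thresholded at $2\tau_n$, together with the true innovation covariance. The implied covariance is then diagonal, and their estimator equals

$$\sum_tX_{t-1,2}X_{t,1}\Big/\sum_tX_{t-1,2}^2 .$$

Here $X_{t,1}=\varepsilon_{t,1}+\zeta_t$, where $\zeta_t=\tau_n\sum_{j\in S'}X_{t-1,j}$. We have $\mathbb EX_{t,2}^2=2$ and $\mathbb EX_{t-1,2}\zeta_t=\tau_n^2m^{3/2}\sim a/\sqrt n$. By Lemma 7, the corresponding sample cross-moment has standard deviation $O(\tau_n\sqrt{m/n})=o(n^{-1/2})$. Thus $\sqrt n$ times the estimator converges to $\mathcal N(a/2,1/2)$, and the centred limit fails.

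## 5. Conclusions

In model (1), the least squares variance generally ceases to be attainable once the equation of interest exceeds square-root sparsity. It is replaced by the variance $V_2$, which a modified de-sparsified estimator and its bootstrap attain under the conditions of Theorem 1. Row and column sparsity then determine, through the product $ksc$, how long $V_2$ remains uniformly attainable.

The lower bounds carry over to any larger model. The matching upper bounds are proved only for Gaussian VAR(1) processes with identity innovation covariance, using best subset fits with known $k$ and $s$. We do not treat the boundaries between regimes. Theorem 5 is a worst-case statement, and the exact value of $V^*$ at a fixed $B$ remains open outside the cases of Corollary 4.

## 6. Proofs

Below, $C$ denotes constants not depending on $n$ or on $A$ within the class considered, and inequalities are asserted for large $n$. Recall that $\log p\asymp\log n$. The *size* of a process $\xi_t=\sum_{j\ge0}\psi_j^\top\varepsilon_{t-j}$ is $\sum_j\|\psi_j\|$. Under Assumption 1(ii), $v^\top X_t$ has size at most $C\|v\|$.

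**Lemma 7.** *If $\xi$ and $\zeta$ have size at most one, then $S=N^{-1}\sum_{t=1}^N(\xi_t\zeta_t-\mathbb E\xi_t\zeta_t)$ satisfies $\mathbb ES^2\le4/N$ and $P(|S|>u)\le2\exp\{-N\min(u,u^2)/C\}$.*

*Proof.* The absolute autocovariances of each process sum to at most one. So the joint covariance of the $2N$ variables has norm at most 2. Hence $NS$ is a centred quadratic form in $2N$ standard normal variables whose matrix has norm at most one. The variance bound follows. The tail bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). ∎

**Lemma 8.** *Let $A$ satisfy Assumption 1(ii), let $\|A-A'\|\le(1-\lambda)/(2M)$, and put $\bar\lambda=(1+\lambda)/2$.*

*(a) $\|A'^j\|\le M\bar\lambda^j$ and $\|\Gamma_i(A)-\Gamma_i(A')\|\le C\|A-A'\|$.*

*(b) The total variation distance between $\mathcal N(0,\Gamma_1(A))$ and $\mathcal N(0,\Gamma_1(A'))$ is at most $C\|A-A'\|_F$.*

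*(c) The joint law of the three stretches is within $o(1)$, in total variation, of the product of their laws.*

*Proof.* The norm $|v|_*=\sup_j\lambda^{-j}\|A^jv\|$ lies between $\|v\|$ and $M\|v\|$, and $|A'v|_*\le\bar\lambda|v|_*$. This bounds the powers. The identity

$$A^j-A'^j=\sum_{l=0}^{j-1}A'^l(A-A')A^{j-1-l}\tag{3}$$

gives the rest of (a), also in Frobenius norm.

Both covariances in (b) lie between $I$ and $CI$. Their Kullback–Leibler divergence is therefore at most $C\|A-A'\|_F^2$, and Pinsker's inequality applies.

For (c), put $R=A^L\Gamma_1(A^L)^\top$, so that $\Gamma_1-R\succeq I$. By the Markov property, the mutual information across a gap is at most

$$\tfrac12\log\{\det\Gamma_1/\det(\Gamma_1-R)\}\le\tfrac12\operatorname{tr}R\le Cp\lambda^{2L}\to0 .$$

Apply Pinsker's inequality at each gap. ∎

From now on we treat the stretches as independent. Write $F=A-\check A$, $E=A-\hat A$ and $d=F^\top e_1=E^\top e_1$.

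**Lemma 9.** *If $\omega^4\varrho_3\to0$, then with probability tending to one, uniformly under Assumption 1,*

$$\|d\|\le\omega\tau_n\sqrt k,\qquad\max_{j\ge2}\|F_j\|\le\omega\tau_n\sqrt s,\qquad\|DE\|\le2\omega\tau_n\sqrt{sc},$$

*and the support of $D\hat A$ is contained in that of $DA$.*

*Proof.* Let $\hat S$ be the sample second moment matrix of the regressors on $I_1$. Apply Lemma 7 on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2k$. These nets have at most $(9p)^{2k}$ points in total, and $k\log p=o(n_0)$. Since $\Gamma_1\succeq I$, with probability tending to one $v^\top\hat Sv\ge\|v\|^2/2$ for all $2k$-sparse $v$.

Likewise, all entries of $n_0^{-1}\sum_{I_1}X_{t-1}\varepsilon_t^\top$ are at most $C\sqrt\omega\,\tau_n$ in absolute value. Comparing residual sums of squares gives $\|F_j\|^2\le C\sqrt\omega\,\tau_n\sum_l|F_{jl}|$. As $F_1$ is $2k$-sparse and the other rows are $2s$-sparse, the first two bounds follow.

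Condition on such a first stretch. Since $\check\varepsilon_t=\varepsilon_t+FX_{t-1}$,

$$\mathbb E\check\varepsilon_t\check\varepsilon_{t-1}^\top=F+FA\Gamma_1F^\top .$$

For $j\ge2$, the bias of $\bar A_{jl}$ is thus at most $C\omega^2\tau_n^2\sqrt{ks}=o(\tau_n)$. Lemma 7 and a union bound give $\max_{j\ge2,\,l}|\bar A_{jl}-A_{jl}|\le\omega\tau_n$ with probability tending to one.

On this event, thresholding creates no false entries and leaves errors of at most $2\omega\tau_n$. Finally, use $\|DE\|^2\le\|DE\|_1\|DE\|_\infty$, as in Bickel and Levina (2008). ∎

*Proof of Theorem 1.* Take any admissible sequence $A$, and condition on initial estimators satisfying Lemma 9. Each coordinate of $Z_t$ has bounded size. Let $r$ be the number of columns of $W$, so that $r\le L+2$ for $i=2$ and $r=1$ otherwise. Put $\Psi=\mathbb EX_tZ_t^\top$. We first show that

$$\sqrt r\,\|\Psi-W\|\to0,\qquad\sqrt n\,\|d\|\,\|(I-WW^\top)\Psi\|\to0,\qquad\operatorname{Var}(Z_{t,1})-V_i(A)\to0.\tag{4}$$

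For $i=1$, $\Psi=\Gamma_1\hat\Gamma_1^{-1}e_2$, so $\|\Psi-e_2\|\le C\|E\|\le C\omega\tau_n\sqrt{k+sc}$. For $i=3$, $\Psi=e_2+A\Gamma_1F_2^\top$, so $\|\Psi-e_2\|\le C\omega\tau_n\sqrt s$. In both cases the square of the middle term of (4) is $O(\omega^4\varrho_i)$, and the other two claims are immediate.

For $i=2$, put $G_j=D(\hat A^j)^\top\hat\Gamma_2^{-1}W$. Then $\|G_j\|\le C\bar\lambda^j$ and $\sum_{j\ge0}\hat A^jG_j=W$. Moreover,

$$Z_t=\sum_{j\le L}G_j^\top(\varepsilon_{t-j}+DEX_{t-j-1}).$$

Consequently,

$$\Psi-W=\sum_{j\le L}(A^j-\hat A^j)G_j+\sum_{j\le L}A^{j+1}\Gamma_1(DE)^\top G_j-\sum_{j>L}\hat A^jG_j .$$

By (3), $\|\Psi-W\|\le C\|E\|+C\bar\lambda^L$. The first claim follows because $r\|E\|^2=O(\omega^3\varrho_2)$ and $\bar\lambda^L$ is smaller than every power of $1/n$.

Now insert $E=e_1d^\top+DE$ in (3), with $A'=\hat A$. Every term containing $d$ begins with a vector $\hat A^le_1$, $l<L$, which $I-WW^\top$ annihilates. Hence

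$$\|(I-WW^\top)\Psi\|\le C\|DE\|+C\bar\lambda^L,$$

and the square of the middle term of (4) is $O(\omega^4\varrho_2)+o(1)$. The third claim follows from $\sum_{j\ge0}G_j^\top G_j=W^\top\hat\Gamma_2^{-1}W$ and Lemma 8(a).

Next let $G$, $U$ and $R$ be the averages over $I_3$ of

$$Z_{t-1}X_{t-1}^\top W,\qquad Z_{t-1}\varepsilon_{t,1},\qquad Z_{t-1}X_{t-1}^\top(I-WW^\top)d .$$

Since $\check\varepsilon_{t,1}=\varepsilon_{t,1}+X_{t-1}^\top d$, the error $\hat A^{(i)}_{12}-A_{12}$ is the first coordinate of $G^{-1}(U+R)$. Lemma 7, (4) and $r\|d\|^2=O(\omega^3\varrho_3)$ give

$$\|G-I\|\le\|\Psi-W\|+O_P(r/\sqrt n)=o_P(r^{-1/2}),\qquad\|U\|=O_P(\sqrt{r/n}),$$

$$\|R\|\le\|d\|\,\|(I-WW^\top)\Psi\|+O_P(\|d\|\sqrt{r/n})=o_P(n^{-1/2}).$$

Therefore $\sqrt n(\hat A^{(i)}_{12}-A_{12})=\sqrt n\,U_1+o_P(1)$. The summands of $U_1$ are martingale differences with bounded fourth moments. Their average conditional variance is $V_i(A)+o_P(1)$ by Lemma 7, and $1/C\le V_i(A)\le1$. The martingale central limit theorem completes the proof. ∎

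*Proof of Corollary 2.* On the event of Lemma 9, $\hat A$ satisfies the conditions of Theorem 1 with $(c+1,2M,\bar\lambda)$ in place of $(c,M,\lambda)$. Also $V_i(\hat A)-V_i(A)\to0$. Apply the uniform convergence at $\hat A$ and at $A$. ∎

We turn to the lower bounds. Say that $J>0$ is *realised* on $\mathcal U_n(\eta)$ if, for every $H>0$, there are priors $\Pi_x$ and mutually absolutely continuous laws $Q_x$, $|x|\le H$, with the following properties for each fixed $x$.

- **(R1)** For large $n$, $\Pi_x$ is supported on $\{A\in\mathcal U_n(\eta):A_{12}=A^0_{12}+x/\sqrt n\}$.
- **(R2)** The total variation distance between $\int P_A\,d\Pi_x(A)$ and $Q_x$ tends to zero.
- **(R3)** Under $Q_0$, $\log(dQ_x/dQ_0)=xS_n-x^2J/2+o_P(1)$, where $S_n\Rightarrow\mathcal N(0,J)$.

These laws may include additional observations, since a procedure can ignore them.

**Lemma 10.** *If $J$ is realised on $\mathcal U_n(\eta)$, then for all estimators $T_n$ and all $z>0$,*

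$$\limsup_n\inf_{A\in\mathcal U_n(\eta)}P_A(\sqrt n|T_n-A_{12}|\le z)\le2\Phi(z\sqrt J)-1 .$$

*The bound of Corollary 6 also holds with $V=1/J$.*

*Proof.* Fix $z'>z$ and put $x_l=2lz'$ for $l=0,\dots,m$. The events $\{|\sqrt n(T_n-A^0_{12})-x_l|\le z\}$ are disjoint. By (R1) and (R2), $m+1$ times the infimum is at most

$$\mathbb E_{Q_0}\max_l\,(dQ_{x_l}/dQ_0)+o(1).$$

The likelihood ratios converge jointly in law to variables with mean one, so they are uniformly integrable. The expectation therefore converges to the integral of the maximum of the $\mathcal N(x_l,1/J)$ densities. This integral is $1+m\{2\Phi(z'\sqrt J)-1\}$. Let $m\to\infty$ and $z'\downarrow z$.

For tests, apply the Neyman–Pearson lemma to $Q_0$ against $Q_x$. By (R3), the optimal power tends to $\Phi(x\sqrt J-z_\alpha)$. ∎

To prove $V^*\ge V$ and Corollary 6, it thus suffices to realise, for each $\eta$, values $J$ with infimum at most $1/V$.

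We verify (R2) by second moments. Let $\Lambda$ be the density of the mixture with respect to $Q_x$, and let $\mathcal E$ be an event whose mixture probability tends to one. Then (R2) follows from

$$\limsup_n\mathbb E_{Q_x}\Lambda^2\mathbf 1_{\mathcal E}\le1.\tag{5}$$

Indeed, (5) gives $\mathbb E_{Q_x}(\Lambda\mathbf 1_{\mathcal E}-1)^2\to0$, and the distance equals $\mathbb E_{Q_x}(1-\Lambda)_+$.

**Lemma 11.** *Let $f,f',\varphi$ be the densities of $\mathcal N(\mu,I+K)$, $\mathcal N(\mu',I+K')$ and $\mathcal N(0,I)$, where $\|K\|,\|K'\|<1$. With $v=\mu'+K'\mu$,*

$$\int\frac{ff'}\varphi=\det(I-KK')^{-1/2}\exp\Big\{\mu^\top\mu'+\tfrac12\mu^\top K'\mu+\tfrac12v^\top(I-KK')^{-1}Kv\Big\}.$$

*Proof.* If $K$ and $K'$ are positive definite, the integral is $\mathbb E\exp(\xi^\top\xi')$ for independent $\xi\sim\mathcal N(\mu,K)$ and $\xi'\sim\mathcal N(\mu',K')$. Integrate out $\xi'$ and complete the square in $\xi$. Both sides are real analytic on the convex set of symmetric pairs with norms below one, so the identity extends to that set. ∎

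For $A^0=\operatorname{diag}(B,0)$, write $X_t=(Y_t,Y^\circ_t)$. We call the first $q$ coordinates $Y_t$ the *core*, and the remaining ones the *outer* series.

*Proof of Theorem 3(a) and (b).* Fix $h\in\mathbb R^q$ with $h_2=1$. Fix also $\phi_1,\dots,\phi_R\in(0,\eta/2)$ and $b_1,\dots,b_R\in\mathbb R$, and put $\psi_j=\sum_lb_l\phi_l^j$. We shall realise

$$J=h^\top\Gamma_2(B)h+\sum_{j\ge1}(h^\top B^{j-1}e_1-\psi_j)^2+\psi_0^2/2.\tag{6}$$

A power series that vanishes on an interval is zero, so the sequences $(\phi^j)_{j\ge0}$, $0<\phi<\eta/2$, span a dense subspace of $\ell_2$. The infimum of (6) is therefore $1/V_2(B)$, which gives (b). For (a), take $R=0$ and leave the outer series unchanged. Then (R2) is trivial and $J=h^\top\Gamma_1(B)h$.

*The prior.* Put

$$w=1+H\max_l|b_l|,\qquad w_l=w-xb_l\in[1,2w],\qquad\kappa=\lceil8w\sqrt n/\log n\rceil .$$

For each $l$, form $\kappa$ groups of $N=\lfloor(p-q)/(R\kappa)\rfloor$ outer series, all groups being disjoint. Make every series in a group of type $l$ an AR(1) process with coefficient $\phi_l$. Call the resulting matrix $A^1$.

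Select one series uniformly from each group, independently across groups. A selected series of type $l$ enters the first equation with coefficient $\{(1-\phi_l^2)w_l/(\kappa\sqrt n)\}^{1/2}$. Finally, add $xh^\top/\sqrt n$ to the core part of the first row.

The first row has at most $q+R\kappa\le k$ non-zero entries. All other rows and all columns have at most $q$. Also $\|A^1-A^0\|\le\eta/2$ and $\|A-A^1\|_F\to0$. Thus (R1) holds. Rows $2,\dots,p$ depend neither on $x$ nor on the selection, so revealing them changes nothing.

*Verification of (R2).* By Lemma 8(b), we may start all processes from $\mathcal N(0,\Gamma_1(A^1))$. Let

$$u_t=Y_{t,1}-(B_1+xh^\top/\sqrt n)Y_{t-1},\qquad t=1,\dots,n.$$

For every selection, $u\sim\mathcal N(0,\Omega)$, where

$$\Omega=I+T/\sqrt n,\qquad T=\sum_lw_lT_l,\qquad T_l=(\phi_l^{|t-t'|})_{t,t'\le n}.$$

Define $Q_x$ by the same recursion, but with $u\sim\mathcal N(0,\Omega)$ independent of the outer series, of $Y_0$ and of the other core innovations.

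The laws differ only in the dependence between $u$ and $(Y^\circ_0,\dots,Y^\circ_{n-1})$. After whitening these two vectors, their joint covariance under a given selection is $I+K$, with

$$K=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}.$$

Here $\Theta$ has the block $\{w_l/(\kappa\sqrt n)\}^{1/2}\Omega^{-1/2}T_l^{1/2}$ at each selected series of type $l$, and zero blocks elsewhere.

Suppose two selections agree in $\nu$ groups. Then $\Theta\Theta'^\top$ is positive semidefinite, with norm $O(n^{-1/2})$ and trace at most $2w\nu\sqrt n/\kappa\le\nu\log(n)/4$. By Lemma 11, the expected product of their likelihood ratios is

$$\det(I-\Theta\Theta'^\top)^{-1}\le\exp\{2\operatorname{tr}(\Theta\Theta'^\top)\}\le n^{\nu/2}.$$

For independent selections, $\nu$ is binomial with parameters $R\kappa$ and $1/N$. Hence $\mathbb E_{Q_x}\Lambda^2\le\exp(R\kappa\sqrt n/N)\to1$, because $\kappa^2\sqrt n/p\to0$.

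*Verification of (R3).* The outer series carry no information about $x$ under $Q_x$, so consider only the core. Under its stationary law $P_B$, write $e_t^*=\varepsilon_{t,1}$ and $\xi_t=h^\top Y_{t-1}$. Then $u=e^*-x\xi/\sqrt n$, and the recursion has unit Jacobian. Thus

$$\log\frac{dQ_x}{dP_B}=-\tfrac12\log\det\Omega-\tfrac12u^\top\Omega^{-1}u+\tfrac12\|e^*\|^2 .$$

Since $\|T\|\le C$, expansion in $T/\sqrt n$ shows that this equals

$$\frac{x\xi^\top e^*+\frac12(e^{*\top}Te^*-\operatorname{tr}T)}{\sqrt n}-\frac{x^2\|\xi\|^2+2x\xi^\top Te^*+\|Te^*\|^2-\frac12\operatorname{tr}T^2}{2n}+o_P(1).\tag{7}$$

The $j$th diagonal of $T$ is $\gamma_j=w\sum_l\phi_l^j-x\psi_j$, which decays geometrically. The first numerator in (7) is $\sum_tm_t(x)+O_P(1)$, where

$$m_t(x)=e_t^*\Big(x\xi_t+\sum_{j\ge1}\gamma_je^*_{t-j}\Big)+\frac{\gamma_0}2(e_t^{*2}-1)$$

is a stationary ergodic martingale difference sequence. By the ergodic theorem, the second numerator divided by $n$ tends to

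$$\mathbb E\Big(x\xi_t+\sum_{j\ge1}\gamma_je^*_{t-j}\Big)^2+\gamma_0^2/2=\mathbb Em_t(x)^2 .$$

Write $m_t(x)=m_t(0)+x\dot m_t$. Since $\xi_t=\sum_{j\ge1}h^\top B^{j-1}\varepsilon_{t-j}$ in terms of the core innovations, $\mathbb E\dot m_t^2$ equals (6).

Subtracting (7) at zero from (7) at $x$ gives the expansion in (R3), with

$$S_n=n^{-1/2}\sum_t\dot m_t-\mathbb E\,m_t(0)\dot m_t .$$

By the martingale central limit theorem and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $Q_0$ is contiguous to $P_B$ and $S_n\Rightarrow\mathcal N(0,J)$ under $Q_0$. ∎

The remaining bounds use outer series as *relays* that pass information to the first equation with a delay. Now $B$ and $q\le p/2$ may depend on $n$. Take $g\in\mathbb R^q$, an integer $\kappa\le n$, and $\tau^2=\gamma\log(n)/n$ with a constant $\gamma>0$, none depending on $x$. Let $\Delta_1,\dots,\Delta_\kappa$ be random vectors in $\mathbb R^q$ such that, surely and uniformly,

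$$\tau\sum_i\Delta_i=-xg/\sqrt n,\qquad\kappa\tau^2+\sum_i\|\Delta_i\|^2\to0.\tag{8}$$

Form $\kappa$ disjoint groups of $N=\lfloor p/(2\kappa)\rfloor$ outer series. Select one relay uniformly from each group, independently across groups and of $\Delta$. Relay $i$ depends on $Y_{t-1}$ through $\Delta_i$, and it enters the first equation with coefficient $\tau$. Add $x/\sqrt n$ to $A_{12}$. This defines $\Pi_x$.

Under $Q_x$, the outer series are standard white noise independent of the core. The core starts from $Y_0\sim\mathcal N(0,\Gamma_1(B))$ and $Y_{-1}=0$, and follows the VAR(2)

$$Y_t=BY_{t-1}+\frac x{\sqrt n}e_1\xi_t+\varepsilon_t,\qquad\xi_t=Y_{t-1,2}-g^\top Y_{t-2}.\tag{9}$$

In (9), the variance of the first innovation is raised to $\sigma^2=1+\kappa\tau^2$. We add $Y_{n+1}$ to the observations and put $G=\sum_{t=0}^{n-1}Y_tY_t^\top$.

**Lemma 12.** *Assume (8), and let $P_A(\mathcal E)\to1$ uniformly over the prior. Suppose that on $\mathcal E$, for all possible $\Delta,\Delta'$ and all $i$,*

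$$\kappa\tau^2\Delta_i^\top G\Delta_i\le1,\qquad\Delta_i^\top G\Delta_i'\le f_i(\Delta,\Delta'),$$

*where the functions $f_i$ do not depend on the data. Suppose also that, for independent $\Delta,\Delta'$ and every fixed $\mathcal J\subset\{1,\dots,\kappa\}$,*

$$\mathbb E\exp\sum_{i\in\mathcal J}f_i\le K_n^{|\mathcal J|},\qquad\text{where }\ \kappa^2n^{2\gamma}K_n/p\to0 .$$

*Then (R2) holds. If, under $Q_0$, $(\xi_t)_{t\ge2}$ is distributed as a process of bounded size with variance $J$, then (R3) holds.*

*Proof.* By (8) and Lemma 8(b), we may start from $\mathcal N(0,\Gamma_1(A^0))$. Reveal the data in blocks $(Y^\circ_{t-1},Y_t)$, $t=1,\dots,n+1$. Put

$$U_t=(Y_{t,1}-B_1Y_{t-1}-x\xi_t/\sqrt n)/\sigma .$$

Given the earlier blocks, $(Y^\circ_{t-1},U_t)$ is standard normal under $Q_x$.

Under $P_A$, the conditional mean $m_t$ of $Y^\circ_{t-1}$ has the entry $\Delta_i^\top Y_{t-2}$ at relay $i$, and zeros elsewhere. Let $b$ have entries $\tau/\sigma$ at the relays and zeros elsewhere. By (8),

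$$U_t=b^\top(Y^\circ_{t-1}-m_t)+\varepsilon_{t,1}/\sigma .$$

So $(Y^\circ_{t-1},U_t)$ has conditional mean $(m_t,0)$ and covariance $I+K$ with $K=be^\top+eb^\top$. Here $e$ is the last unit vector, and $b$ is padded with a zero. The other core coordinates are conditionally independent of this pair and have the same conditional law under both measures.

Take two independent draws from the prior, and let $\mathcal J$ be the set of groups in which their relays coincide. Put $\rho=b^\top b'=|\mathcal J|\tau^2/\sigma^2$. Then $KK'=bb'^\top+\rho ee^\top$, and both $b$ and $e$ are eigenvectors with eigenvalue $\rho$. By Lemma 11, the conditional expectation of the product of the two likelihood ratios of block $t$ is

$$\pi_t=\frac1{1-\rho}\exp\Big\{m_t^\top m_t'+\frac{(b'^\top m_t)(b^\top m_t')}{1-\rho}\Big\}.$$

Hence

$$\prod_t\pi_t=(1-\rho)^{-n-1}\exp\Big\{\sum_{i\in\mathcal J}\Delta_i^\top G\Delta_i'+\frac{\tau^2}{\sigma^2(1-\rho)}\sum_{i,l\in\mathcal J}\Delta_i^\top G\Delta_l'\Big\}.$$

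We have $\sigma^2(1-\rho)\ge1$ and $\rho\le\kappa\tau^2\to0$. On $\mathcal E$, the Cauchy–Schwarz inequality bounds the last term in the exponent by $|\mathcal J|$. So on $\mathcal E$,

$$\prod_t\pi_t\le(3n^{2\gamma})^{|\mathcal J|}\exp\sum_{i\in\mathcal J}f_i .$$

The product of the two full likelihood ratios, divided by $\prod_t\pi_t$, is the last term of a non-negative $Q_x$-martingale with mean one. The set $\mathcal J$ is independent of $(\Delta,\Delta')$, and $|\mathcal J|$ is binomial with parameters $\kappa$ and $1/N$. Therefore

$$\mathbb E_{Q_x}\Lambda^2\mathbf 1_{\mathcal E}\le\mathbb E(3n^{2\gamma}K_n)^{|\mathcal J|}\le\exp(3\kappa n^{2\gamma}K_n/N)\to1,$$

which is (5).

Finally, under $Q_0$,

$$\log\frac{dQ_x}{dQ_0}=\frac x{\sigma^2\sqrt n}\sum_t\xi_t\varepsilon_{t,1}-\frac{x^2}{2\sigma^2n}\sum_t\xi_t^2 .$$

As $\sigma\to1$, Lemma 7 and the martingale central limit theorem give (R3). ∎

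*Proof of Theorem 3(c).* Take $g=B_2^\top$. Then $\xi_t=\varepsilon_{t-1,2}$ for $t\ge2$, so $J=1$. Put

$$\nu=1+g^\top\Gamma_1(B)g,\qquad\gamma=\frac1{2(2+\nu)},\qquad\kappa=\Big\lceil\frac{H\sqrt n}{\gamma\log n}\Big\rceil,\qquad\Delta_i=-\frac{xg}{\sqrt n\,\kappa\tau}.$$

Each $\Delta_i$ is a multiple of $g$ with factor at most $\tau$ in absolute value, so (8) holds. The first row and all columns have at most $q+\kappa\le\min(k,c)$ non-zero entries, and the other rows have at most $q$. This gives (R1).

By Lemmas 7 and 8, the event $\mathcal E=\{g^\top Gg\le\nu n\}$ has probability tending to one. Lemma 12 applies with $f_i=\gamma\nu\log n$ and $K_n=n^{\gamma\nu}$, because $\kappa\tau^2\log n\to0$ and $\kappa^2\sqrt n/p\to0$. ∎

*Proof of Corollary 4.* For small $\eta$, Lemma 8 shows that Theorem 1 applies uniformly on $\mathcal U_n(\eta)$, and that $V_i(A)\le V_i(B)+C\eta$ there. Hence $V^*\le V_i(B)$ in the respective cases. Theorem 3 gives the reverse inequalities. ∎

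*Proof of Theorem 5.* A single series may now feed only $c$ relays. We therefore construct a system in which the predictable part of $X_{t,2}$ can be read from an average of many series, called sensors.

*Parameters.* We may assume $\vartheta\le1/6$. Put $k_0=\min(k/2,n^{1-2\vartheta})$ and $R=n/k_0$, so that $n^{2\vartheta}\le R\le2n^{1/2-\vartheta}$. Define

$$s_0=\lfloor\min(s,\sqrt R)\rfloor,\quad c_0=\lfloor\min(c,R/s_0)\rfloor,\quad w=\lfloor k_0/c_0\rfloor,\quad\kappa=c_0w,\quad m=s_0w.$$

Using $s\le c$, we obtain

$$\lfloor n^\vartheta\rfloor\le s_0\le c_0,\qquad\min(sc,R)/4\le s_0c_0\le R,\qquad k_0/2\le\kappa\le k_0 .$$

Since $k_0sc\ge\min(ksc/2,n)$ and $\varrho_2\to\infty$, it follows that

$$\frac{\kappa s_0c_0\log^2n}n\to\infty.\tag{10}$$

The same inequalities give

$$s_0^2\le2n^{1/2-\vartheta},\qquad s_0/w\le8n^{-2\vartheta},\qquad\kappa s_0\le2n^{1-\vartheta},\qquad m\le\kappa\le n^{1-2\vartheta}.\tag{11}$$

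*The core.* Let $\ell=\lceil1/\vartheta\rceil$ and fix $a\ge1$. Set $a_1=a$, $a_\ell=a^{-1/2}$ and $a_j=1$ for $1<j<\ell$.

As $s^\ell\ge m$, there is a rooted tree with at most $s$ children per node and $m$ leaves, all at distance $\ell$ from the root. Assign a series to each node. The leaves are white noise and have level 0. The root is series 2 and has level $\ell$. Let $m_v$ be the number of leaves below $v$, with $m_v=1$ for a leaf. A node $v$ of level $j$ depends on each child $u$ with coefficient $a_j\sqrt{m_u/m_v}$.

Attach also to each leaf a chain of $\ell-1$ new series, of levels $1,\dots,\ell-1$. The member of level $j$ depends on its predecessor with coefficient $a_j$. The last members of the chains are the sensors. They are mutually independent, with variance $\nu=a^2+\ell-1$.

Finally, let series 3 be separate white noise and let $X_{t,1}=X_{t-1,3}+\varepsilon_{t,1}$.

This defines $B$, with $q\le2\ell m+3\le p/2$. Its rows are $s$-sparse and its columns are 2-sparse. It is a sum of two matrices with orthogonal rows of norm at most $a$, and $B^{\ell+1}=0$. So Assumption 1(ii) holds with $M=(4a)^\ell$ and $\lambda=1/2$.

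Let $S^j_t=\sum_v\sqrt{m_v/m}\,X_{t,v}$, summed over the tree nodes of level $j$. Let $\bar S^j_t$ be $m^{-1/2}$ times the sum of the chain members of level $j$, with $\bar S^0=S^0$. Both satisfy the recursion

$$S^j_t=a_jS^{j-1}_{t-1}+\text{standard normal noise},$$

with independent noises. Let $g$ be $(am)^{-1/2}$ times the indicator vector of the sensors. Then

$$\operatorname{Var}(X_{t,2})=1+\nu/a\ge a,\qquad J=\operatorname{Var}(X_{t,2}-g^\top Y_{t-1})=1+2(\ell-1)/a .$$

A series of level $j$ at time $t$ involves only innovations whose time minus level equals $t-j$. The root is alone at its level, so $X_{t,2}$ is independent of the other coordinates of $X_t$. So is $X_{t,1}$, which has variance 2. Since $Be_1=0$, we have $\Gamma_2=\Gamma_1-e_1e_1^\top\succeq I$ and $V_1=V_2\le1/a$.

Choose $a$ so large that $1/a\le\delta$ and $1/J\ge1-\delta$. It remains to realise $J$.

*The relays.* Index the relays by $(u,j)$ and the sensors by $(v,j)$, where $u\le c_0$, $v\le s_0$ and $j\le w$. Draw independent uniform permutations $\pi_{uv}$ of $\{1,\dots,w\}$. Relay $i=(u,j)$ reads the sensors

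$$\mathcal S_i=\{(v,\pi_{uv}(j)):v\le s_0\}.$$

Each relay reads $s_0$ sensors, and each sensor is read exactly $c_0$ times. Put

$$\Delta_i=-\tau'\mathbf 1_{\mathcal S_i},\qquad\tau'=\frac x{\tau c_0\sqrt{amn}},\qquad\gamma=\vartheta/\nu .$$

As $c_0^2m=\kappa s_0c_0$, (10) gives $|\tau'|\le\tau$. Together with (11), this proves (8). The first row has at most $\kappa+2\le k$ non-zero entries, so (R1) holds.

*The second moment.* Let $\mathcal E$ be the event that the sensor block of $G$ differs from $n\nu I$ by at most $n^{(1+\vartheta)/2}$ in every entry. The prior does not affect the sensors, so $P_A(\mathcal E)\to1$ by Lemma 7. On $\mathcal E$, (11) gives

$$\Delta_i^\top G\Delta_i'\le\tau^2\big\{n\nu|\mathcal S_i\cap\mathcal S_i'|+s_0^2n^{(1+\vartheta)/2}\big\}\le\vartheta\log(n)\,|\mathcal S_i\cap\mathcal S_i'|+1=:f_i .$$

In particular, $\kappa\tau^2\Delta_i^\top G\Delta_i=O(\kappa s_0\log^2(n)/n)\to0$.

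Fix $\mathcal J$ and let $\mathcal J_u=\{j:(u,j)\in\mathcal J\}$. Then

$$\sum_{i\in\mathcal J}|\mathcal S_i\cap\mathcal S_i'|=\sum_{u,v}N_{uv},$$

where $N_{uv}$ counts the fixed points in $\mathcal J_u$ of the uniform permutation $\pi_{uv}^{-1}\pi'_{uv}$. These counts are independent. For $r\le|\mathcal J_u|$,

$$\mathbb E\binom{N_{uv}}r=\binom{|\mathcal J_u|}r\frac{(w-r)!}{w!}\le\frac{(|\mathcal J_u|/w)^r}{r!}.$$

Hence $\mathbb Ez^{N_{uv}}\le\exp(z|\mathcal J_u|/w)$ for $z\ge1$. Taking $z=n^\vartheta$ and using (11),

$$\mathbb E\exp\sum_{i\in\mathcal J}f_i\le\exp\{|\mathcal J|(1+n^\vartheta s_0/w)\}\le3^{|\mathcal J|}.$$

Also $\kappa^2n^{2\gamma}/p\le n^{-2\vartheta}$. So Lemma 12 applies with $K_n=3$ and gives (R2).

No series depends on series 1. Thus, under $Q_0$, $(\xi_t)_{t\ge2}$ has the same law as under $P_{A^0}$. It has bounded size and variance $J$, so (R3) holds. ∎

*Proof of Corollary 6.* Apply Lemma 10 to the values of $J$ realised above. ∎
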